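# The Stability of Retraction in the Transferable Belief Model and the Norm of De-specialization Matrices.

Claude

*Autonomous unpublished manuscript*

### Abstract:

Evidence combined by the unnormalized Dempster rule is retracted by inverting its specialization matrix. We ask how much this inversion can magnify an error on the masses or on the plausibilities. We take the worst case over all evidence that leaves a mass of at least $\delta$ on a frame of $n$ elements. For fixed $\delta\in(0,1)$ and $n\to\infty$, the magnification tends to $1/(2\delta-1)$ if $\delta>1/2$, is asymptotic to $2(\ln 2)^2\,n/\ln n$ if $\delta=1/2$, and grows exponentially if $\delta<1/2$. We give a variational formula for the exponential rate and find its behavior at both ends of the interval $(0,1/2)$. The constant $(\ln 2)^2$ comes from a connection with group testing.

## 1. INTRODUCTION.

In the transferable belief model (TBM), a piece of evidence acts on beliefs through a specialization matrix. Klawonn and Smets (1992) showed that the specializations that commute with conditioning are those given by Dempster's rule, and that their eigenvalues are the commonalities. They modeled the withdrawal of evidence by the inverse matrix, called a **de-specialization matrix**. It is applied by dividing one commonality function by another (see also Smets 1995).

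Suppose that Your current belief is known only up to a small error, and that You must retract evidence that You know exactly. How large is the error afterwards? The divisors are all at least the mass that the evidence gives to the whole frame. One might hope that a lower bound $\delta$ on that mass is enough to control the error.

This holds only for $\delta>1/2$. Let $K_n(\delta)$ be the largest norm of the corresponding de-specialization matrices on a frame of $n$ elements. We show that

$$K_n(1/2)\sim 2(\ln 2)^2\,\frac{n}{\ln n}.$$

For fixed $\delta<1/2$ we show that $K_n(\delta)=e^{(\gamma(\delta)+o(1))n}$, where $0<\gamma(\delta)<\ln 3$. We determine the asymptotics of $\gamma$ at $0$ and at $1/2$, and the profile of the transition.

Bounding an inverse by means of a lower bound on the spectrum is the problem of norm-controlled inversion. It has been studied for convolution algebras of groups and semigroups (Nikolski 1999, Ohrysko and Wasilewski 2018, Ohrysko 2026). The threshold $1/2$ is familiar there, and the upper bound $1/(2\delta-1)$ is just the Neumann series. Our contribution is the growth with $n$ at and below the threshold. We know of no earlier estimates for it beyond those given by Möbius inversion and by back substitution.

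The constant $(\ln 2)^2$ is known from nonadaptive group testing, and we borrow two ideas from that field. One is a positive correlation argument (Mézard, Tarzia and Toninelli 2008, Aldridge 2019, Coja-Oghlan et al. 2020). The other is the decoding of random designs by 'definite defectives' (Aldridge, Baldassini and Johnson 2014, Johnson, Aldridge and Scarlett 2019). Those works estimate the number of tests needed for decoding. Here we must control the cancellations in a signed sum, for arbitrary masses and on an exponential scale.

Sections 2 to 4 set up the problem. Section 5 gives the upper bound and section 6 the matching lower bound. Section 7 derives the three regimes, and section 8 discusses some variants.

## 2. BELIEF FUNCTIONS AND THEIR ALGEBRA.

Let $\Omega$ have $n$ elements. A **basic belief assignment** (bba) is a function $m:2^\Omega\to[0,1]$ whose values add to 1. Its **focal sets** are the sets of positive mass, and $\emptyset$ may be one of them. The plausibility and the commonality are

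$$pl(B)=\sum_{A\cap B\neq\emptyset}m(A),\qquad q(B)=\sum_{A\supseteq B}m(A).$$

The unnormalized **Dempster rule** is

$$(m_1\oplus m_2)(C)=\sum_{A\cap B=C}m_1(A)\,m_2(B).$$

A **specialization matrix** is a stochastic matrix $S$ with $S(A,B)=0$ unless $B\subseteq A$. It is triangular, so its eigenvalues are its diagonal elements. The **Dempsterian** matrix $S_m$ is defined by $m'\cdot S_m=m'\oplus m$. Its diagonal elements are the $q(A)$, and the smallest is $m(\Omega)$.

It is convenient to describe a focal set by what it excludes. Let $[Y]$ be the bba with mass 1 on $\Omega\setminus Y$. Every real function on $2^\Omega$ can be written $x=\sum_Y x_Y[Y]$. We extend $\oplus$ bilinearly and write it as a product. Then

$$[Y][Z]=[Y\cup Z],$$

and the vacuous bba $[\emptyset]$ is the unit 1. The norm $\|x\|=\sum_Y|x_Y|$ satisfies $\|xy\|\le\|x\|\,\|y\|$.

Put $\hat x(U)=\sum_{Y\subseteq U}x_Y$. This is the commonality of $\Omega\setminus U$, and $\widehat{xy}=\hat x\,\hat y$. Möbius inversion gives

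$$x_U=\sum_{Y\subseteq U}(-1)^{|U\setminus Y|}\,\hat x(Y),\qquad\text{hence}\qquad\|x\|\le 3^n\max_U|\hat x(U)|.\tag{1}$$

Probability will serve only as a tool of calculation. Besides Chernoff's bounds, we use two standard inequalities.

- **Harris (1960).** If non negative functions $f_j$ of independent Bernoulli variables are all increasing, or all decreasing, then $E\prod f_j\ge\prod Ef_j$.
- **McDiarmid (1989).** If a function $f$ of $k$ independent variables changes by at most 1 when one variable changes, then $\Pr(|f-Ef|\ge x)\le 2e^{-2x^2/k}$.

## 3. RETRACTION AND ITS ERRORS.

The norm of a matrix is taken to be its largest absolute row sum. For a de-specialization, this one number governs the errors on both the masses and the plausibilities.

**Lemma 1:** Let $m(\Omega)>0$. Then $\|S_m^{-1}\|=\|m^{-1}\|$. For any two bba $m_1,m_2$, with $m_i'=m_i\oplus m$,

$$\|m_1-m_2\|\le\|m^{-1}\|\,\|m_1'-m_2'\|,$$

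$$\max_B|pl_1(B)-pl_2(B)|\le\|m^{-1}\|\,\max_B|pl_1'(B)-pl_2'(B)|.$$

If some element $a$ belongs to every focal set of $m$, the constant is the best possible in both inequalities.

*Proof.* Row $A$ of $S_m^{-1}$ is $[\Omega\setminus A]\,m^{-1}$. Its norm is at most $\|m^{-1}\|$, with equality for $A=\Omega$.

Put $x=m_1'-m_2'$, so that $m_1-m_2=x\,m^{-1}$. This gives the first inequality. The second follows from the identity

$$pl_{xy}(B)=\sum_C y(C)\,pl_x(B\cap C),$$

where $pl$ is extended linearly.

Every $x$ of total mass zero is a multiple of some $m_1'-m_2'$, because $x\,m^{-1}$ also has total mass zero. As $m^{-1}$ is a polynomial in $m$, it is carried by sets that contain $a$. So $x=1-[\{a\}]$ gives equality in the first inequality. For the second, take $B=\Omega$ and the $x$ of total mass zero with $pl_x(C)=\operatorname{sign}m^{-1}(C)$ for all $C\ne\emptyset$. QED

For $0<\delta<1$, we define

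$$K_n(\delta)=\sup\{\|S_m^{-1}\| : m \text{ is a bba on }\Omega,\ m(\Omega)\ge\delta\}.$$

Adding an element that is never excluded leaves $\|m^{-1}\|$ unchanged. Hence the worst magnification of errors, in either sense, lies between $K_{n-1}(\delta)$ and $K_n(\delta)$.

For comparison, back substitution settles the question for arbitrary specializations.

**Lemma 2:** Among the specialization matrices whose eigenvalues are all at least $\delta$, the largest value of $\|S^{-1}\|$ is $k_n$, where $k_0=1$ and $k_j=(1+(1-\delta)k_{j-1})/\delta$. For $\delta=1/2$ it is $2n+1$.

*Proof.* The rows $R_A$ of $S^{-1}$ satisfy

$$S(A,A)\,R_A=[\Omega\setminus A]-\sum_{B\subsetneq A}S(A,B)\,R_B.$$

The $k_j$ increase, so induction gives $\|R_A\|\le k_{|A|}$. Equality holds when every nonempty $A$ keeps the proportion $\delta$ and sends the rest to one subset with $|A|-1$ elements. QED

## 4. AN INTEGRAL FORM OF THE DE-SPECIALIZATION.

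The condition $m(\Omega)\ge\delta$ means that $m=\delta+(1-\delta)\nu$ for some bba $\nu$. In the terms of Shafer (1976), $m$ is $\nu$ discounted at the rate $\delta$. We regard $\nu$ as the law of the excluded set $Y$. Put

$$\rho=\frac{\delta}{1-\delta},\qquad\theta=1-\rho=\frac{1-2\delta}{1-\delta}.$$

By applying the transform $x\mapsto\hat x$ to both sides, one checks that

$$m^{-1}=\frac1{1-\delta}\int_0^\infty e^{-\rho s}\,e^{-s\nu}\,ds.\tag{2}$$

Let $\beta(s)=e^{-s}\|e^{-s\nu}\|$. Then $\beta(s)\le1$, $\beta(s+t)\le\beta(s)\beta(t)$, and

$$\|m^{-1}\|\le\frac1{1-\delta}\int_0^\infty e^{\theta s}\beta(s)\,ds.\tag{3}$$

Let independent sets with law $\nu$ arrive at the times of a Poisson process of rate 1. Let $N(t)$ be their number up to time $t$, and $U(t)$ their union. The exponential series gives

$$e^{-t}e^{-t\nu}=E\big((-1)^{N(t)}[U(t)]\big).$$

An arrival that excludes nothing new changes the sign and leaves the set unchanged. This is the source of cancellation.

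To measure it, fix $U$ and write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the part carried by the $Y\subseteq U$. Then $[U]e^{-t\nu_1}=e^{-t\hat\nu(U)}[U]$ and $\|e^{-t\nu_2}\|\le e^{t(1-\hat\nu(U))}$. Therefore $e^{-t}\|[U]e^{-t\nu}\|\le e^{-2t\hat\nu(U)}$, and

$$\beta(s)\le E\exp\big(-2t\,\hat\nu(U(s-t))\big)\qquad\text{for }0\le t\le s.\tag{4}$$

Our bounds are expressed with $c=(\ln2)^2$ and

$$F(\tau)=\frac1{1-\delta}\int_0^\tau e^{\theta s}ds,\qquad T=\begin{cases}n&\text{if }\theta\le0,\\ \min(n,1/\theta)&\text{if }\theta>0.\end{cases}$$

We will show that, for large $T$, the worst evidence behaves as though there were no cancellation before the time $cn/\ln T$ and complete cancellation after it.

## 5. THE UPPER BOUND.

We first show that no evidence can escape cancellation.

**Lemma 3:** For every $\varepsilon>0$ there is a $\lambda_0$ such that, for all $n$, all $\nu$ and all $s>0$ with $\lambda=n/s\ge\lambda_0$,

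$$\beta(s)\le2\exp\big(-s\,e^{-(c+\varepsilon)\lambda}\big).$$

*Proof.* Fix $\alpha\in(0,1/4)$ with $c/(1-2\alpha)^2<c+\varepsilon$. Below, $\lambda$ is large in terms of $\alpha$ and $\varepsilon$ only. If $s<\lambda$, the claimed bound exceeds 1, so we assume $s\ge\lambda$. Divide the time into three periods, of lengths $\alpha s$, $(1-2\alpha)s$ and $\alpha s$.

*Step 1: reduction to small sets that seldom overlap.* We use a greedy selection in the manner of Kleitman and Winston (1982). Let $B=\Omega\setminus U(\alpha s)$, and let $h(D)=\nu(Y\cap D\ne\emptyset)$. Start with $D=\emptyset$. As long as $h(D)<\alpha$ and some element of $B$ would raise $h(D)$ by more than $\lambda/s$, add such an element to $D$.

The final set has at most $\alpha s/\lambda+1\le 2s/\lambda$ elements. There are at most $(en/k)^k$ sets with at most $k$ elements, and a fixed set $D$ lies in $B$ with probability $e^{-\alpha s\,h(D)}$. So the final set satisfies

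$$\Pr(h(D)\ge\alpha)\le(e\lambda^2/2)^{2s/\lambda}\,e^{-\alpha^2s}\le e^{-\alpha^2s/2}.\tag{5}$$

We now condition on an outcome of the first period with $h(D)<\alpha$. For every $i\in B$ we have $\nu(i\in Y,\ Y\cap D=\emptyset)\le\lambda/s$. Summing over $i$ gives

$$\sum_{Y\cap D=\emptyset}\nu_Y\,|Y\cap B|\le n\lambda/s=\lambda^2.$$

Call $Y$ *kept* if $Y\cap D=\emptyset$ and $|Y\cap B|\le R$, where $R=\lambda^2/\alpha$. Restrict $\nu$ to the kept sets, and let $\mu$ be the image of this restriction under $Y\mapsto Z=Y\cap B$. By Markov's inequality, its total mass $w$ is at least $1-2\alpha$. Its sets have at most $R$ elements, and $\mu(i\in Z)\le\lambda/s$ for every $i$.

In the second period, the traces on $B$ of the kept arrivals form a Poisson process $\Pi$ of intensity $dt\times\mu$. Let $V$ be their union, and let $X=\mu(Z\subseteq V)$. Then

$$\hat\nu\big(U((1-\alpha)s)\big)\ge X.\tag{6}$$

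*Step 2: the mean of $X$.* This is the correlation argument from group testing. Put $a_i=(1-2\alpha)s\,\mu(i\in Z)$, so that $\Pr(i\in V)=1-e^{-a_i}$. The events 'the set $Z$ occurs in $\Pi$' are independent, and each event $i\in V$ is increasing in them. The inequalities of Harris and Jensen give

$$EX\ge\sum_Z\mu(Z)\prod_{i\in Z}(1-e^{-a_i})\ge w\exp\Big(\frac{1}{w(1-2\alpha)s}\sum_{i:\,a_i>0}a_i\ln(1-e^{-a_i})\Big).$$

The function $-a\ln(1-e^{-a})$ has its maximum $c$ at $a=\ln2$. Hence

$$EX\ge\tfrac12\exp\big(-c\lambda/(1-2\alpha)^2\big).\tag{7}$$

*Step 3: the lower tail of $X$.* We adapt the differentiation argument of Janson (1990). One additional arrival raises $X$ by at most $R\lambda/s$. So up to $R$ additional arrivals raise it by at most $1/u_0$, where

$$u_0=\frac{s}{R^2\lambda}=\frac{\alpha^2s}{\lambda^5}.$$

Fix $Z$ with $\mu(Z)>0$. Call an arrival of $\Pi$ *essential* if it contains an element of $Z$ that no earlier arrival contains. There are at most $R$ essential arrivals, and they decide whether $Z\subseteq V$.

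Condition on the times and values of the essential arrivals. The other arrivals then form a Poisson process. Its intensity is $dt\times\mu$ restricted to the pairs $(t,Z')$ for which $Z'\cap Z$ is already covered at time $t$. By adding independent arrivals, this process can be completed to an unconditioned copy of $\Pi$.

So, given $Z\subseteq V$, the variable $X$ is stochastically at most $\tilde X+1/u_0$, where $\tilde X$ has the unconditioned law of $X$. For $u\ge0$ it follows that

$$E(e^{-uX}\mid Z\subseteq V)\ge e^{-u/u_0}\,Ee^{-uX}.$$

Multiply by $\mu(Z)\Pr(Z\subseteq V)$ and sum over $Z$. We obtain

$$-\frac{d}{du}\ln Ee^{-uX}=\frac{E(Xe^{-uX})}{Ee^{-uX}}\ge e^{-u/u_0}\,EX.$$

Integration over $[0,u_0]$ gives $Ee^{-u_0X}\le\exp(-u_0EX/2)$.

*Step 4: conclusion.* Apply (4) with $t=\alpha s$. Since $2\alpha s\ge u_0$, step 3 and (5), (6), (7) give

$$\beta(s)\le e^{-\alpha^2s/2}+\exp\Big(-\frac{\alpha^2s}{4\lambda^5}\,e^{-c\lambda/(1-2\alpha)^2}\Big).$$

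For large $\lambda$, each term is at most $\exp(-s\,e^{-(c+\varepsilon)\lambda})$. QED

**Theorem 1: The upper bound.**

For every $\varepsilon>0$ there is a $T_0$ such that, for all $n$ and all $\delta\in(0,1)$ with $T\ge T_0$,

$$K_n(\delta)\le(1+\varepsilon)\,F\big((c+\varepsilon)\,n/\ln T\big).$$

*Proof.* Let $\tau=(c+\varepsilon)n/\ln T$. For large $T$, Lemma 3 with $\varepsilon/2$ gives

$$\beta(\tau)\le2\exp(-\tau\,T^{-1+\varepsilon'}),\qquad\varepsilon'=\frac{\varepsilon}{2(c+\varepsilon)}.$$

As $\theta\le1/T$ and $n\ge T$,

$$g:=e^{\theta\tau}\beta(\tau)\le2\exp\big(-c\,(T^{\varepsilon'}-1)/\ln T\big).$$

So $g\to0$ as $T\to\infty$, uniformly in $n$, $\delta$ and $\nu$. For integers $k\ge0$ and $s\ge0$ we have $\beta(k\tau+s)\le\beta(\tau)^k$. Cutting the integral (3) into intervals of length $\tau$ gives $\|m^{-1}\|\le F(\tau)/(1-g)$. QED

## 6. EVIDENCE THAT IS HARD TO RETRACT.

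To avoid cancellation, we look for sets that can usually be recognized from their union.

Let $Y_1,\dots,Y_M$ be nonempty subsets of $\Omega$, not necessarily distinct. For $J\subseteq\{1,\dots,M\}$, put

$$Y_J=\bigcup_{j\in J}Y_j,\qquad C(J)=\{i:Y_i\subseteq Y_J\}.$$

A member $j$ of $J$ is **masked** if $Y_j\subseteq Y_{C(J)\setminus\{j\}}$. The set $J$ is **clear** if none of its members is masked. When $J$ grows, $C(J)$ grows and masked members remain masked.

Let $J$ contain each index independently with probability $p$, and define

$$\eta=p+\frac{E|C(J)|}{M}+\frac2M\sum_{j=1}^M\Pr(j\text{ is masked}\mid j\in J).$$

Each of these terms is nondecreasing in $p$.

**Lemma 4:** Let $0<p\le1/2$, let $\nu=\frac1M\sum_j[Y_j]$ and let $m=\delta+(1-\delta)\nu$. Then

$$\|m^{-1}\|\ge\frac1{1-\delta}\int_0^{pM}e^{(\theta-\eta)s}\,ds.$$

*Proof.* Each $[Y_j]$ is idempotent, so $e^{-s\nu}=\prod_j(1-z[Y_j])$ with $z=1-e^{-s/M}$.

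Let $J$ be clear. Each $Y_j$, $j\in J$, has an element that lies in no other $Y_i$, $i\in C(J)$. Hence $Y_{J'}=Y_J$ if and only if $J\subseteq J'\subseteq C(J)$. It follows that distinct clear sets have distinct unions, and that the coefficient of $[Y_J]$ in $e^{-s\nu}$ is

$$(-z)^{|J|}(1-z)^{|C(J)|-|J|}.$$

Its sign does not depend on $s$, so (2) gives

$$(1-\delta)\|m^{-1}\|\ge\int_0^{pM}e^{-\rho s}\sum_{J\text{ clear}}z^{|J|}\,e^{-s|C(J)|/M}\,ds.$$

Let $E'$ and $\Pr'$ refer to the inclusion probability $p'=z/(1+z)$. Here $p'\le s/M\le p$. The sum under the integral equals

$$(1+z)^M\,E'\big(1_{J\text{ clear}}\;e^{-s|C(J)|/M}\big).$$

By the inequalities of Harris and Jensen, it is at least

$$(1+z)^M\,e^{-sE'|C(J)|/M}\prod_j\big(1-p'\,{\Pr}'(j\text{ is masked}\mid j\in J)\big).$$

We have $\ln(2-e^{-t})\ge t-t^2$ for $t\ge0$, so $(1+z)^M\ge e^{s(1-p)}$. Also $1-x\ge e^{-2x}$ for $0\le x\le1/2$. By monotonicity in $p$, the sum is therefore at least $e^{s(1-\eta)}$. Finally $1-\rho=\theta$. QED

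**Theorem 2: The lower bound.**

For every $\varepsilon\in(0,c)$ there is a $T_0$ such that, for all $n$ and all $\delta\in(0,1)$ with $T\ge T_0$,

$$K_n(\delta)\ge(1-\varepsilon)\,F\big((c-\varepsilon)\,n/\ln T\big).$$

*Proof.* Fix $\alpha\in(0,1)$ with $c/(1+\alpha)>c-\varepsilon$. All estimates are for $T\to\infty$, uniformly in $n\ge T$. Put

$$r=\lceil(1+\alpha)\log_2T\rceil,\quad b=\lfloor n/r\rfloor,\quad\tau=b\ln2,\quad M=\lceil\tau\,T^{1+\alpha/2}\rceil,\quad p=\tau/M.$$

Then $b\ge T/(2r)$, so $r\,b^{-1/3}\to0$.

Take $r$ disjoint blocks of $b$ elements in $\Omega$. Form each $Y_j$ by drawing one element uniformly from each block, all draws being independent. We show that the expectation of $\eta$ over these draws is $O(T^{-1-\alpha/2})$. By symmetry, it is enough to treat $j=1$ in the last term of $\eta$. Steps 1 and 2 hold both without conditioning and conditionally on $1\in J$.

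*Step 1: the union fills about half of each block.* By Chernoff's bound, $\big||J|-\tau\big|\le b^{2/3}$ except with probability $o(T^{-2})$. Given such a $J$, let $u_t$ be the number of elements of $Y_J$ in block $t$. Its mean is

$$b\big(1-(1-1/b)^{|J|}\big)=b/2+O(b^{2/3}).$$

Apply McDiarmid's inequality with $x=b^{2/3}$. Except with probability $o(T^{-2})$, we get $|u_t/b-1/2|\le1/r$ for all $t$.

*Step 2: few other sets are covered.* Condition on $J$ and on the $Y_j$, $j\in J$, and suppose that they satisfy step 1. The indices outside $J$ belong to $C(J)$ independently, each with probability

$$\prod_t\frac{u_t}{b}\le e^2\,2^{-r}.$$

So the term $E|C(J)|/M$ has expectation at most $p+e^2\,2^{-r}+o(T^{-2})$. Moreover $f=|C(J)\setminus J|$ has conditional mean $O(b\,T^{-\alpha/2})=o(b/r)$. By Chernoff's bound, $f\le b/r$ except with probability at most $e^{-b/r}=o(T^{-2})$.

*Step 3: masking is rare.* Let $1\in J$, and let $y_t$ be the element of $Y_1$ in block $t$. Let $I_t=1$ if $y_t$ lies in some $Y_j$ with $j\in J\setminus\{1\}$, and $I_t=0$ otherwise.

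Condition also on $C(J)$, with $f\le b/r$. The sets $Y_i$, $i\in C(J)\setminus J$, then have independent elements, each uniform on the part of $Y_J$ in its block. The events '$y_t$ lies in one of these sets' are thus independent over $t$, and each has probability at most $f/u_t\le3/r$. So the conditional probability that 1 is masked is at most $\prod_t(I_t+3/r)$.

Given only $J$, of a size allowed by step 1, the $I_t$ are independent. Their mean is $1-(1-1/b)^{|J|-1}\le1/2+1/r$. Averaging over the draws, we get

$$\Pr(1\text{ is masked}\mid1\in J)\le(1/2+4/r)^r+o(T^{-2})\le e^8\,2^{-r}+o(T^{-2}).$$

*Step 4: conclusion.* We have $2^{-r}\le T^{-1-\alpha}$ and $p\le T^{-1-\alpha/2}$. So some choice of the $Y_j$ has $\eta=O(T^{-1-\alpha/2})$. Apply Lemma 4 to it, with $pM=\tau$.

If $T=n$, then $\eta\tau\le\eta n\to0$, and $\|m^{-1}\|\ge(1-o(1))F(\tau)$.

If $T=1/\theta$, then $\theta-\eta=\sigma\theta$ with $\sigma\le1$ and $\sigma\to1$. A change of variable gives $\|m^{-1}\|\ge F(\sigma\tau)$.

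In both cases the result follows from $\tau=(1+o(1))\,cn/((1+\alpha)\ln T)$. QED

**Note:** For $\delta=1/2$, this evidence has only $O(n^{2+\alpha/2})$ focal sets, and each of them excludes only $O(\ln n)$ elements.

## 7. THE THREE REGIMES OF RETRACTION.

We now fix $\delta$ and let the frame grow.

**Theorem 3:** Let $\delta\in(0,1)$ be fixed and let $n\to\infty$.

1. If $\delta>1/2$, then $K_n(\delta)\le1/(2\delta-1)$, and $K_n(\delta)$ tends to this bound.

2. If $\delta=1/2$, then $K_n(\delta)\sim2(\ln2)^2\,n/\ln n$.

3. If $\delta<1/2$, then $\frac1n\ln K_n(\delta)$ tends to

$$\gamma(\delta)=\sup\frac{\ln\|e^{-s\nu}\|-\rho s}{d},\tag{8}$$

where the supremum is over all $d\ge1$, all bba $\nu$ on a frame of $d$ elements, and all $s>0$. One has $0<\gamma(\delta)\le\theta\ln3$, and

$$\lim_{\delta\downarrow0}\gamma(\delta)=\ln3,\qquad\gamma(\delta)\sim\frac{2(\ln2)^2\,(1-2\delta)}{\ln\big(1/(1-2\delta)\big)}\quad\text{as }\delta\uparrow1/2.$$

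*Proof.* The bound in part 1 follows from (3). The rest of parts 1 and 2 follows from Theorems 1 and 2 with $T=n$. Indeed $F(\infty)=1/(2\delta-1)$ in part 1, and $F(\tau)=2\tau$ in part 2.

Let $\delta<1/2$, so that $\rho<1$, and define $\gamma$ by (8).

*Bounds on $\gamma$.* For $d=1$ and $\nu=[\{a\}]$, we have $\|e^{-s\nu}\|=2-e^{-s}$. Taking $s$ small shows that $\gamma>0$. In general $\ln\|e^{-s\nu}\|\le\min(s,d\ln3)$, by $\beta\le1$ and (1). This gives $\gamma\le\theta\ln3$.

*The rate is at most $\gamma$.* The norm of the integrand in (2) is at most $e^{\gamma n}$, and also at most $3^ne^{-\rho s}$. Cutting the integral at $s=n\ln3/\rho$ gives

$$(1-\delta)K_n(\delta)\le(n\,e^{\gamma n}\ln3+1)/\rho.$$

*The rate is at least $\gamma$.* Fix $d$, $\nu$ and $s$. Let $g_U(t)$ be the coefficient of $[U]$ in $e^{-t\nu}$, and put $\pi_U=|g_U(s)|/\|e^{-s\nu}\|$. We use only the sets $U$ with $\pi_U>0$. Let $k_U$ be the largest even integer not exceeding $\pi_Un/d$, and put $L=\sum_Uk_U=n/d-O(1)$.

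Place $L$ disjoint copies of the small frame in $\Omega$. Let $\nu^*$ be the law of the excluded set obtained by choosing a copy uniformly and drawing $Y$ in it according to $\nu$. Put $m=\delta+(1-\delta)\nu^*$. Then $e^{-tL\nu^*}$ is the product of the $L$ copies of $e^{-t\nu}$.

Consider a subset $W$ of the union of the copies whose trace is $U$ on exactly $k_U$ copies, for each $U$. By (2), the coefficient of $[W]$ in $m^{-1}$ is

$$\frac{L}{1-\delta}\int_0^\infty e^{-\rho Lt}\prod_Ug_U(t)^{k_U}\,dt.$$

The exponents are even, so the integrand is non negative. The $g_U$ are smooth and nonzero at $s$. Hence, on $[s,s+1/L]$, the logarithm of the integrand stays within $O(1)$ of its value at $s$.

By Stirling's formula, the number of such sets $W$ is

$$\frac{L!}{\prod_Uk_U!}=\exp\Big(-\sum_Uk_U\ln\pi_U+O(\ln n)\Big).$$

Adding their coefficients, we obtain

$$\ln\|m^{-1}\|\ge L\big(\ln\|e^{-s\nu}\|-\rho s\big)-O(\ln n).$$

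Thus $\liminf\frac1n\ln K_n(\delta)\ge\gamma$.

*The limit at $0$.* Take $d=3k$, and let $\nu$ be uniform on the excluded sets with $k$ elements. As $s\to\infty$, the transform of $e^{-s\nu}$ tends to the indicator of $|U|<k$. By (1), each coefficient with $|U|=2k$ tends in absolute value to $\binom{2k-1}{k-1}$. Since $\rho\to0$ with $\delta$,

$$\liminf_{\delta\downarrow0}\gamma(\delta)\ge\frac1{3k}\ln\left(\binom{3k}{2k}\binom{2k-1}{k-1}\right)=\frac1{3k}\ln\frac{(3k)!}{2\,(k!)^3}.$$

The right side tends to $\ln3$ as $k\to\infty$.

*The behavior at $1/2$.* Fix a small $\theta>0$ and let $n\to\infty$, so that $T=1/\theta$. Theorems 1 and 2 give

$$\frac{(c-\varepsilon)\,\theta}{\ln(1/\theta)}\le\gamma(\delta)\le\frac{(c+\varepsilon)\,\theta}{\ln(1/\theta)}.$$

Finally $\theta\sim2(1-2\delta)$ as $\delta\uparrow1/2$. QED

**Note:** Theorems 1 and 2 are uniform in $\delta$, so they also describe the transition. Let $\delta_n=\frac12-x\frac{\ln n}{n}$, with $x\ne0$ fixed and of either sign. Then $\ln T\sim\ln n$, and

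$$K_n(\delta_n)\sim\frac{e^{4(\ln2)^2x}-1}{2x}\cdot\frac{n}{\ln n}.$$

## 8. SEPARABLE EVIDENCE, NORMALIZATION AND DISJUNCTIVE COMBINATIONS.

Instability cannot occur with **separable** evidence. Let $m=\prod_j(w_j+(1-w_j)[Y_j])$, with $0<w_j\le1$ and $Y_j\ne\emptyset$. The inverse of the $j$-th factor has norm $(2-w_j)/w_j\le w_j^{-2}$. So $\|m^{-1}\|\le m(\Omega)^{-2}$ on every frame.

The worst norms of the inverse, when all eigenvalues are at least a fixed $\delta$, compare as follows.

| | any specialization | Dempsterian | separable |
|---|---|---|---|
| $\delta>1/2$ | tends to $1/(2\delta-1)$ | tends to $1/(2\delta-1)$ | at most $\delta^{-2}$ |
| $\delta=1/2$ | $2n+1$ | $\sim2(\ln2)^2\,n/\ln n$ | at most $4$ |
| $\delta<1/2$ | exponential, rate $\ln\frac{1-\delta}{\delta}$ | exponential, rate $\gamma(\delta)<\ln3$ | at most $\delta^{-2}$ |

**Normalization** does not remove the instability. Add two elements $a,a'$ that the evidence never excludes. In the proof of Lemma 1, take $m_1$ and $m_2$ proportional to the positive and negative parts of $(1-[\{a\}])\,m^{-1}$. All focal sets then contain $a'$, so no conflict arises. Hence $K_{n-2}(\delta)$ is a lower bound for the worst magnification of errors on the masses under the normalized rule. Our upper bounds concern the unnormalized rule only.

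Replacing every set by its complement turns Dempster's rule into the **disjunctive rule**. So Theorems 1 to 3 hold for the de-generalization matrices of that rule, with $m(\emptyset)$ in place of $m(\Omega)$.

## 9. CONCLUSIONS.

For the unnormalized Dempster rule, we have obtained the following worst-case results.

1. A lower bound $\delta$ on the mass of the frame guarantees a stable retraction on all finite frames exactly when $\delta>1/2$.

2. At $\delta=1/2$, errors are magnified by $(2(\ln2)^2+o(1))\,n/\ln n$. Compared with arbitrary specializations, commuting with conditioning saves a factor of order $\ln n$.

3. For $\delta<1/2$, the magnification is exponential in $n$, with the rate (8). We have found the asymptotics of this rate at $0$ and at $1/2$, but we have no closed form for it in between.
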